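# Polynomial arcs on unit spheres and locally constant residuals

Claude

*Autonomous unpublished manuscript*

**Abstract** A normed space is strictly convex exactly when no nonconstant affine map into it has constant norm on an interval. We ask what replaces strict convexity for polynomial maps. For a loss function that is Lipschitz on bounded sets and is averaged over bounded data on $[0,1]$, the answer is the same for all degrees from two on: the loss must be quasianalytic in Beurling's sense, uniformly along lines. We deduce that the unit sphere of $L_2([0,1];Y)$ contains no polynomial arc if and only if $Y$ is an inner product space. We also find the least degree of a polynomial arc on the unit sphere of $\ell_p$, $1<p<\infty$. There is no arc if $p$ is an even integer. The least degree is three if $p\in[\frac32,2)\cup[\frac72,4)\cup[\frac{11}2,6)\cup\cdots$, and two in all remaining cases.

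**Keywords** Strictly convex space · Polynomial arc · Quasianalytic function · Inner product space · Least squares problem

## 1 Introduction

Bagdasar and Popovici [1, Corollary 4.2] proved that a normed space is strictly convex if and only if a residual $\|A(x)-b\|$, with $A$ linear, can have a local maximum point only when $A=0$. By their principle that such points are global minimum points ([1, Theorem 3.1], extended to vector optimization in [2]), these are precisely the points near which the residual is constant.

It is natural to ask what happens when $A$ is polynomial. Local maxima then say nothing about the norm, as $|1-t^2|$ shows. Local constancy remains meaningful: it never occurs for a nonconstant polynomial map into a Hilbert space. Which property of a norm, or of a loss function, excludes it?

The closest result we know is the complex counterpart of [1, Corollary 4.2], due to Thorp and Whitley [11]. There, holomorphic maps satisfy the strong maximum modulus principle as soon as complex affine maps do. The special role of even exponents in the isometric theory of $L_p$ is known from the work of Plotkin and Rudin [10], and isometric differences between subspaces of $L_p$ and $\ell_p$ were studied by Delbaen, Jarchow and Pełczyński [5]. We are not aware of earlier work on the real polynomial question.

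We show that, unlike in the complex case, affine maps do not decide the matter. For averaged losses, quadratic maps do, and the resulting condition is quasianalyticity. For $\ell_p$, cubic maps are needed on a periodic set of exponents.

Section 2 collects definitions and auxiliary results. Section 3 proves the quasianalyticity criterion. Section 4 treats $L_p([0,1];Y)$, $\ell_p$ and the least squares problem.

## 2 Preliminaries

All spaces are real, all intervals are nondegenerate, and $Y$ is a normed space. We put $I=[-1,1]$, $J=[-\pi,\pi]$ and $\hat h(\zeta)=\int h(u)e^{-i\zeta u}du$. The letter $C$ denotes constants that may change from line to line.

A *polynomial arc of degree* $d\ge1$ on the unit sphere of $Y$ is a map $P(t)=y_0+ty_1+\dots+t^dy_d$, with $y_i\in Y$ and $y_d\ne0$, such that $\|P(t)\|=1$ on some interval. Thus $Y$ is strictly convex if and only if there is no arc of degree one.

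We denote by $L_p(Y)$ the usual space of Borel maps $[0,1]\to Y$ with separable range and finite $p$-norm, modulo null sets. For a compact interval $K$, let $E_n(f;K)$ be the distance in $C(K)$ from $f$ to the polynomials of degree at most $n$. We agree that $\log^+(1/0)=\infty$.

**Theorem 2.1** (Beurling [3]; see also [4]) *If $f\in C(K)$ vanishes on a subinterval of $K$ and $\sum_n n^{-2}\log^+(1/E_n(f;K))=\infty$, then $f=0$.*

For $\rho:Y\to\mathbb R$ Lipschitz on bounded sets and $R>0$, put
$$E_n(\rho,R)=\sup_{\|y\|,\|v\|\le R}E_n\big(u\mapsto\rho(y+uv);\,I\big).$$
We call $\rho$ *quasianalytic* if
$$\sum_{n\ge1}n^{-2}\log^+\frac1{E_n(\rho,R)}=\infty\quad\text{for every }R>0.\tag{2.1}$$

We use two elementary facts about a nondecreasing sequence $a_n\ge0$. Convergence of $\sum a_n/n^2$ implies $a_n=o(n)$. It is also equivalent to convergence of $\sum a_{Nn}/n^2$, for any fixed positive integer $N$.

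A nonincreasing sequence $(\varepsilon_n)$ in $(0,1]$ is *admissible* if $\sum n^{-2}\log(1/\varepsilon_n)<\infty$. The next lemma gathers classical facts on Denjoy–Carleman classes (compare Ingham [7]).

**Lemma 2.1** *For every admissible $(\varepsilon_n)$ there are positive numbers $M_k$, with $M_0=1$ and $\sup_k k!/M_k<\infty$, such that*
$$\inf_k M_k(2/n)^k\le\varepsilon_n/n^2\qquad(n\ge4).\tag{2.2}$$
*Say that a smooth function on an open subset of $\mathbb R$ is of class $\mathcal E$ if $\sup_k\max_K|f^{(k)}|/(\gamma^kM_k)<\infty$ for all $\gamma>0$ and all compact subsets $K$ of its domain. The $M_k$ can be chosen so that:*

1° *$\mathcal E$ contains the real-analytic functions and is stable under products and under $f\mapsto f\circ u$ with $u$ real-analytic. These operations preserve uniform bounds on families of functions $f$.*

2° *$\mathcal E$ contains probability densities supported in any given interval.*

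*Proof* For $l\ge0$, let $N_l$ be the least positive integer with $2^{-N_l}\le4^{-l-3}\varepsilon_{2^{l+3}}$. Let $m_1\le m_2\le\cdots$ list each number $2^l$ exactly $N_l$ times, and put $M_k=m_1\cdots m_k$. Admissibility gives $\sum1/m_k=\sum N_l2^{-l}<\infty$, hence $k/m_k\to0$. If $2^{l+2}\le n<2^{l+3}$ and $k=N_0+\dots+N_l$, then $M_k(2/n)^k\le2^{-k}\le\varepsilon_n/n^2$. This is (2.2).

Stability under products follows from Leibniz' rule and $M_iM_{k-i}\le M_k$. For compositions, note that $M_ik!/i!\le C_\eta\eta^{k-i}M_k$ for all $\eta>0$ and $i\le k$. Near a compact set, $u$ extends holomorphically, with $|u(z)-u(t)|\le L\delta$ for $|z-t|\le\delta$. Replacing $f$ by its Taylor polynomial at $u(t)$ and using Cauchy's estimate, we get
$$|(f\circ u)^{(k)}(t)|\le\sum_{i\le k}C_\gamma\gamma^iM_i\frac{k!}{i!}L^i\delta^{i-k}\le C_\gamma C_\eta(\gamma L+\eta/\delta)^kM_k .$$
Since $\gamma,\eta$ are arbitrary and the identity function is of class $\mathcal E$, this proves 1°.

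Finally, choose a positive nondecreasing sequence $m'_k=o(m_k)$ with $\sum1/m'_k<\infty$. By [6, Theorem 1.3.5] there is a compactly supported probability density $\varphi$ with $|\varphi^{(k)}|\le C2^km_1'\cdots m_k'$. It is of class $\mathcal E$, and rescaling gives 2°. □

Whenever $(\varepsilon_n)$ is given, we fix these $M_k$ and a function $\chi$ of class $\mathcal E$ that equals $1$ on $I$ and is supported in $[-2,2]$. We write
$$|f|_K=\sup_k\max_K|f^{(k)}|/M_k,$$
and denote by $\mathcal B$ the Banach space of smooth functions on $J$ with $|f|_J<\infty$.

Let $\mathcal G$ be a family of functions, each of class $\mathcal E$ on an open interval containing $0$. We say that $\mathcal G$ *changes sign at order* $k$ if the numbers $g^{(k)}(0)$, $g\in\mathcal G$, include a positive and a negative one. Let $\mathcal C(\mathcal G)\subseteq\mathcal B$ be the convex cone generated by all real constants and all functions $g(\eta\,\cdot)$, where $g\in\mathcal G$, $\eta>0$ and $\eta J$ lies in the domain of $g$. The following is a one-sided form of a dilation argument used by Leshno, Lin, Pinkus and Schocken [9].

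**Lemma 2.2** *If $\mathcal G$ changes sign at the orders $1,\dots,k$, then the closure of $\mathcal C(\mathcal G)$ in $\mathcal B$ contains all polynomials of degree at most $k$.*

*Proof* By induction, assume that it contains those of degree less than $k$. For $g\in\mathcal G$ and small $\eta>0$, it then contains
$$\eta^{-k}\Big(g(\eta t)-\sum_{i<k}g^{(i)}(0)(\eta t)^i/i!\Big).$$
As $\eta\to0$, this tends to $g^{(k)}(0)t^k/k!$ in $\mathcal B$. Indeed, the derivatives of order at most $k$ converge uniformly, while those of order $i>k$ are bounded by $C\eta M_i$. Hence the closure contains $\pm t^k$. □

Our test for sign changes rests on a known identity connected with Whitney's theorem on even functions [12].

**Lemma 2.3** *Let $r\ge1$ and $0<a\le\infty$. Let $f$ be smooth on $[0,a^2)$ and put $g(t)=f(t^2)$. If $g^{(2r)}\ge0$ on $[0,a)$, then $xf^{(r)}(x^2)$ is nonnegative and nondecreasing on $(0,a)$.*

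*Proof* We have
$$xf^{(r)}(x^2)=\frac1{2^{2r-1}(r-1)!}\int_0^x\Big(1-\frac{t^2}{x^2}\Big)^{r-1}g^{(2r)}(t)\,dt .$$
For monomials $f$ this is a beta integral, and the general case follows by approximation in $C^{2r}[0,x^2]$. The right-hand side has both stated properties. □

## 3 Local constancy of averaged losses

We first pass from approximation to exact representation with nonnegative weights.

**Lemma 3.1** *Let $(\varepsilon_n)$ be admissible and let $\mathcal G$ change sign at every order $k\ge1$. For $n\ge n_0$, let $H_n\in C(\mathbb R)$ and $\zeta_n\ge n$ satisfy*
$$\sup_n\Big(\max_{[-10,10]}|H_n|+|(1-\chi)H_n|_{[-10,10]}\Big)<\infty,\qquad|\widehat{\chi H_n}(\zeta_n)|\ge\varepsilon_n.\tag{3.1}$$
*Then for every $f\in\mathcal B$ there are $g\in\mathcal C(\mathcal G)$ and continuous functions $w_n\ge0$ on $[-6,6]$, with $\sum_n\max w_n<\infty$, such that*
$$f(t)=g(t)+\sum_{n\ge n_0}\int_{-6}^6H_n(nt/\zeta_n+\tau)\,w_n(\tau)\,d\tau\qquad(t\in I).\tag{3.2}$$

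*Proof* Put $\omega_{n,\theta}(t)=\cos(nt+\theta)$ for $n\ge1$ and $\theta\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. We have $|(\chi f)^{(k)}|\le C2^kM_k|f|_J$. By (2.2), the Fourier series of $\chi f$ on $J$ gives
$$f=c+\sum_{n,\theta}\lambda_{n,\theta}\,\omega_{n,\theta}\ \text{ on }I,\qquad|c|\le C_0|f|_J,\quad0\le\lambda_{n,\theta}\le C_0|f|_J\frac{\varepsilon_n}{n^2},\tag{3.3}$$
with $C_0$ independent of $f$.

For $n\ge n_0$ put $h_n=\chi H_n$. For $t\in J$ and a suitable phase $\theta'=\theta'(n,\theta)$,
$$\int_{-6}^6h_n(nt/\zeta_n+\tau)\big(1+\cos(\zeta_n\tau-\theta')\big)d\tau=\hat h_n(0)+|\hat h_n(\zeta_n)|\,\omega_{n,\theta}(t),$$
because the integration covers the support of $h_n$. Define
$$g_{n,\theta}(t)=\frac1{|\hat h_n(\zeta_n)|}\Big(\int_{-6}^6H_n(nt/\zeta_n+\tau)\big(1+\cos(\zeta_n\tau-\theta')\big)d\tau-\hat h_n(0)\Big).$$
By (3.1) and $n/\zeta_n\le1$, we have $|\omega_{n,\theta}-g_{n,\theta}|_J\le C_1/\varepsilon_n$. Fix $N\ge n_0$ with $4C_0C_1\sum_{n>N}n^{-2}\le\frac14$. We keep this definition of $g_{n,\theta}$ only for $n>N$.

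By Cauchy's estimates and $\sup k!/M_k<\infty$, the Taylor series of $\omega_{n,\theta}$ converges in $\mathcal B$. For $n\le N$, Lemma 2.2 therefore lets us choose $g_{n,\theta}\in\mathcal C(\mathcal G)$ with
$$C_0\sum_{n\le N}\sum_\theta|\omega_{n,\theta}-g_{n,\theta}|_J\le\tfrac14.$$
Now (3.3) becomes
$$f=c+\sum\lambda_{n,\theta}g_{n,\theta}+f_1\ \text{ on }I,\qquad f_1=\sum\lambda_{n,\theta}(\omega_{n,\theta}-g_{n,\theta}),$$
where $f_1\in\mathcal B$ and $|f_1|_J\le\frac12|f|_J$.

Repeat the argument with $f_1$, and so on. All series converge absolutely and uniformly, and we obtain $f=c'+\sum\Lambda_{n,\theta}g_{n,\theta}$ on $I$ with $0\le\Lambda_{n,\theta}\le2C_0|f|_J\varepsilon_n/n^2$. Collecting the constants and the terms with $n\le N$ into $g$ gives (3.2), with $w_n\le C/n^2$. □

For a polynomial map $P:\mathbb R\to L_\infty(Y)$, consider the averaged loss
$$F_P(t)=\int_0^1\rho\big(P(t)(s)\big)\,ds .$$

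**Theorem 3.1** *Let $\rho:Y\to\mathbb R$ be Lipschitz on bounded sets. The following are equivalent:*

1° *$\rho$ is quasianalytic.*

2° *For every polynomial map $P:\mathbb R\to L_\infty(Y)$, if $F_P$ is constant on an interval, then it is constant on $\mathbb R$.*

3° *The same holds for all $P$ of degree at most two.*

*Proof* To prove 1° ⇒ 2°, let $P(t)=\sum_{i=0}^dt^iy_i$ with $d\ge1$, let $T\ge1$, and take $R>\sum_iT^i\|y_i\|_\infty$. Consider
$$g_s(u)=\rho\Big(y_0(s)+\sum_{i=1}^du_iT^iy_i(s)\Big),\qquad u\in I^d .$$
Let $\Pi_i$ be Lagrange interpolation of degree $n$ at the Chebyshev nodes in the variable $u_i$. Its norm is at most $Cn$, so $\|g_s-\Pi_ig_s\|_\infty\le CnE_n(\rho,R)$ for almost every $s$. Telescoping gives
$$\|g_s-\Pi_1\cdots\Pi_dg_s\|_\infty\le Cn^dE_n(\rho,R).$$
Substituting $u_i=(t/T)^i$ and integrating in $s$, we obtain
$$E_{d^2n}(F_P;[-T,T])\le Cn^dE_n(\rho,R).$$
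By (2.1), Theorem 2.1 applies on $[-T,T]$ to $F_P$ minus a constant. As $T$ is arbitrarily large, 2° follows.

The implication 2° ⇒ 3° is trivial. For 3° ⇒ 1°, suppose that the series in (2.1) converges for some $R$. Put
$$\beta_n=\min\{1,E_{30n}(\rho,R)\},\qquad\varepsilon_n=\beta_n^3/n.$$
The sequence $(\varepsilon_n)$ is admissible. We construct the data required by Lemma 3.1.

*The family $\mathcal G$.* Let $\mathcal G$ consist of all functions $f\circ q$, where $q$ is a polynomial of degree at most two and $f$ is the convolution of some function $u\mapsto\rho(y+uv)$ with a compactly supported probability density of class $\mathcal E$. These functions are of class $\mathcal E$ by Lemma 2.1.

Fix $k\ge1$. Since $E_k(\rho,R)>0$, a density concentrated near $0$ yields such an $f$ that is not a polynomial of degree at most $k$. If $k$ is odd, the functions $f(b\pm t)$ give both signs at order $k$ for a suitable $b$. If $k=2r$ with $r$ odd, the functions $f(b\pm t^2)$ do so.

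Let $k=2r$ with $r$ even, and suppose that $\sigma g^{(2r)}(0)\ge0$ for all $g\in\mathcal G$ and a fixed $\sigma\in\{-1,1\}$. The family is translation invariant, so Lemma 2.3 applies to $u\mapsto\sigma f(b\pm u)$. With the plus sign, it gives
$$\sqrt{u_1-b}\;\sigma f^{(r)}(u_1)\le\sqrt{u_2-b}\;\sigma f^{(r)}(u_2)\qquad(b<u_1<u_2).$$
Letting $b\to-\infty$ shows that $\sigma f^{(r)}$ is nondecreasing. The minus sign shows in the same way that it is nonincreasing. Thus $f^{(r)}$ is constant, a contradiction. Hence $\mathcal G$ changes sign at every order.

*The functions $H_n$.* Take a probability density $\varphi$ of class $\mathcal E$ supported in $[-1,0]$. For $\|y\|\le2R$ and $\|v\|\le R$, put
$$H_{y,v}(t)=\int\rho(y+te^sv)\varphi(s)\,ds,\qquad h_{y,v}=\chi H_{y,v}.$$
The functions $a\mapsto H_{y,v}(\pm e^a)=\int\rho(y\pm e^sv)\varphi(s-a)\,ds$ are of class $\mathcal E$, uniformly in $y,v$. Composing with $\log|t|$ and multiplying by $1-\chi$, we see that the whole family $H_{y,v}$ satisfies the first condition in (3.1). It remains to bound
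$$\delta_n=\sup_{y,v}\ \sup_{\zeta\ge n}|\hat h_{y,v}(\zeta)|$$
from below.

The functions $h_{y,v}$ are uniformly Lipschitz and supported in $[-2,2]$, so $\int\zeta^2|\hat h_{y,v}|^2d\zeta\le C$. Hence $\int_{|\zeta|\ge n}|\hat h_{y,v}|\,d\zeta\le2T\delta_n+CT^{-1/2}$ for all $T>0$. Optimizing in $T$ and using Fourier inversion at $0$, we get
$$\Big|\rho(y)-\int h_{y,v}(t)D_n(t)\,dt\Big|\le C\delta_n^{1/3},\qquad D_n(t)=\frac{\sin nt}{\pi t}.\tag{3.4}$$

Now let $\|y\|,\|v\|\le R$. Put $\psi(u)=\rho(y+uv)$ for $|u|\le3$ and $\psi(u)=0$ otherwise. For $x\in I$, apply (3.4) to the pair $(y+xv,v)$:
$$\Big|\psi(x)-\iint\psi(x+te^s)\chi(t)D_n(t)\varphi(s)\,dt\,ds\Big|\le C\delta_n^{1/3}.$$
Let $\chi_n(t)=\frac1{2\pi}\int_{-n}^n\hat\chi(\zeta)e^{i\zeta t}d\zeta$. By (2.2), $\|\chi-\chi_n\|_\infty\le C\varepsilon_n/n$ for $n\ge4$. Since $|D_n|\le n$, replacing $\chi$ by $\chi_n$ changes the double integral by at most $C\varepsilon_n$. The new integral is
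$$S(x)=\iint\psi(u)\,(\chi_nD_n)\big((u-x)e^{-s}\big)\,e^{-s}\varphi(s)\,du\,ds .$$
Leibniz' rule gives $|(\chi_nD_n)^{(k)}|\le Cn(2n)^k$, so $|S^{(k)}|\le Cn(2en)^k$. As $k!\ge(k/e)^k$ and $2e^2<15$, the Taylor polynomial of $S$ of degree $30n-1$ approximates $S$ on $I$ within $Cn2^{-30n}$. Consequently,
$$\beta_n\le C\big(\delta_n^{1/3}+\varepsilon_n+n2^{-30n}\big).$$
The last two terms are $o(\beta_n)$, by the definition of $\varepsilon_n$ and because $\log(1/\beta_n)=o(n)$. Thus $\delta_n\ge\beta_n^3/C>\varepsilon_n$ for large $n$. We can therefore choose $H_n=H_{y_n,v_n}$ and $\zeta_n\ge n$ satisfying (3.1).

*Conclusion.* Apply Lemma 3.1 to a nonzero $f$ of class $\mathcal E$ supported in $[0,1]$. Formula (3.2) takes the form
$$f(t)=c+\int_\Omega\rho\big(z_0(\omega)+tz_1(\omega)+t^2z_2(\omega)\big)\,d\mu(\omega)\qquad(t\in I).$$
Here $\Omega$ is a countable disjoint union of compact intervals and rectangles, the maps $z_i:\Omega\to Y$ are bounded and continuous, and $\mu$ is a finite positive measure. It is nonzero because $f$ is not constant on $I$.

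Like every Borel probability on a Polish space, $\mu/\mu(\Omega)$ is a Borel image of Lebesgue measure on $[0,1]$. We obtain $P$ of degree at most two with $F_P=(f-c)/\mu(\Omega)$ on $I$. This function is constant on $[-1,0]$ but not on $I$, so 3° fails. □

**Example 3.1** Let $Y=\mathbb R$. Real-analytic losses, such as $\log\cosh u$, are quasianalytic, since their approximation errors decay geometrically. Infinite differentiability, however, is neither sufficient nor necessary, even for strictly convex losses.

If $\psi\ne0$ is smooth and compactly supported with $|\psi''|\le1$, then $u^2+\psi(u)$ is not quasianalytic, by Theorem 2.1 applied to $\psi$. On the other hand, take positive integers with $\lambda_{j+1}\ge\exp(\lambda_j^2)$ and put
$$\rho(u)=u^2+\sum_{j\ge1}2^{-j}\lambda_j^{-2}(1-\cos\lambda_ju).$$
The Fourier coefficients of the series show that $\rho\notin C^3$. Taylor expansion of its first $j$ terms gives $E_n(\rho,R)\le3e^{-n}$ for $n=\lambda_j^2$ and large $j$. Hence $\log^+(1/E_n(\rho,R))$ is not $o(n)$, and $\rho$ is quasianalytic.

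**Corollary 3.1** *Let $\rho:\mathbb R\to[0,\infty)$ be even, convex and zero only at $0$. Equip $L_\infty(\mathbb R)$ with the Luxemburg norm, whose unit sphere is $\{y:\int_0^1\rho(y(s))\,ds=1\}$. If $\rho$ is quasianalytic, this sphere contains no polynomial arc. Otherwise it contains one of degree at most two.*

*Proof* For nonconstant $P$, Fatou's lemma gives $F_P(t)\to\infty$ as $t\to\infty$. So the first claim follows from Theorem 3.1.

In the second case, the theorem gives a nonconstant $P$ of degree at most two with $F_P$ equal to a constant $\alpha$ on an interval. Choose $\theta\in(0,1)$ and $u_0$ with $\theta\alpha+(1-\theta)\rho(u_0)=1$. The required arc equals $P(t)(s/\theta)$ for $s\le\theta$ and $u_0$ for $s>\theta$. □

## 4 Applications

For $1<p<\infty$, it is well known that $L_p(Y)$ is strictly convex whenever $Y$ is. Excluding quadratic arcs is much more restrictive.

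**Theorem 4.1** *For a normed space $Y$ and $1\le p<\infty$, the following are equivalent:*

1° *For all $y,v\in Y$, the function $u\mapsto\|y+uv\|^p$ is a polynomial on $\mathbb R$.*

2° *The unit sphere of $L_p(Y)$ contains no polynomial arc.*

3° *It contains no polynomial arc of degree at most two.*

*In particular, for $Y=\mathbb R$ these hold exactly when $p$ is an even integer.*

*Proof* Assume 1°. The polynomials there have degree at most $p$. By Lagrange interpolation, $\|y_0+\sum u_iy_i\|^p$ is a polynomial in $(u_1,\dots,u_d)$. So, for a polynomial map $P$ into $L_p(Y)$, the functions $t\mapsto\|P(t)(s)\|^p$ are polynomials of uniformly bounded degree, and their integral is a polynomial. If it is constant on an interval, then $P$ is bounded on $\mathbb R$, hence constant. This proves 2°, which implies 3°.

Suppose that 1° fails, and fix an integer $N>p$. A continuous function whose $N$-th differences all vanish is a polynomial. Hence there are $y,v$ with
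$$c=\sum_{i=0}^N(-1)^i\binom Ni\|y+iv\|^p\ne0 .$$
Let $\rho=\|\cdot\|^p$, $R=\max\{\|y\|,\|v\|\}$ and $0<\eta\le1/N$. The $N$-th difference at $0$, with step $\eta$, of $u\mapsto\rho(\eta y+uv)$ has modulus $|c|\eta^p$. Compare this function with its best approximation $Q$ of degree at most $n$ on $I$. Markov's inequality gives $|Q^{(N)}|\le Cn^{2N}$ on $I$, so
$$|c|\eta^p\le2^NE_n(\rho,R)+C\eta^Nn^{2N}.$$
Taking for $\eta$ a small multiple of $n^{-2N/(N-p)}$, we find $E_n(\rho,R)\ge n^{-2Np/(N-p)}/C$. Thus $\rho$ is not quasianalytic.

Theorem 3.1 now gives a nonconstant $P$ of degree at most two whose $p$-norm is constant on an interval. That constant is nonzero, and dividing by it shows that 3° fails. □

For $\ell_p$, integrals must be replaced by series, and a new obstruction appears. We use the chain rule for polynomials $q$ of degree at most two:
$$(f\circ q)^{(k)}=\sum_{0\le j\le k/2}\frac{k!}{j!\,(k-2j)!}\,f^{(k-j)}(q)\,(q')^{k-2j}(q''/2)^j.\tag{4.1}$$

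**Lemma 4.1** *Let $r\ge2$ be even, let $r-\frac12\le p<r$, and let $q$ be a polynomial of degree at most two. Outside the zeros of $q$:*

1° *$(|q|^p)^{(r)}\ge-C_p|q|^{p-r/2}|q''|^{r/2}$. Moreover, $(|q|^p)^{(r)}$ tends to $+\infty$ at each simple zero of $q$.*

2° *$(|q|^p)^{(2r)}\ge0$, with strict inequality unless $q$ is constant or of the form $c(t-t_0)^2$.*

*Proof* We may assume that $q>0$ at the point considered. By (4.1),
$$(q^p)^{(r)}=q^{p-r}\,\Pi\big((q')^2,\,qq''\big),$$
where $\Pi$ is a homogeneous polynomial of degree $r/2$ with $\Pi(1,0)=p(p-1)\cdots(p-r+1)>0$. Hence $\Pi(A,B)\ge-C_p|B|^{r/2}$ for $A\ge0$, and both parts of 1° follow.

The quantity $\Delta=2qq''-(q')^2$ is constant. It vanishes exactly for the exceptional polynomials in 2°. We use the classical identity
$$\big(q^{r-1/2}\big)^{(2r)}=\Big(\tfrac12\cdot\tfrac32\cdots\big(r-\tfrac12\big)\Big)^2\Delta^r\,q^{-r-1/2}.\tag{4.2}$$
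For $q=1+t^2$ it follows by comparing binomial series, and affine substitutions and scaling give it for all positive definite quadratics. After multiplication by $q^{r+1/2}$ it is, by (4.1), a polynomial identity in $q,q',q''$. So it holds in general. Since $r$ is even, this proves 2° for $p=r-\frac12$.

If $r-\frac12<p<r$, then $u^{p-r}$ is a positive multiple of the convergent integral $\int_0^\infty(u+s)^{-1/2}s^{p-r-1/2}ds$. For $k=2r$, formula (4.1) involves only derivatives of $f$ of order at least $r$. Applying (4.2) to $q+s$ therefore gives, with some $c>0$,
$$(q^p)^{(2r)}=c\int_0^\infty(\Delta+2sq'')^r(q+s)^{-r-1/2}s^{p-r-1/2}\,ds.$$
This is nonnegative, and positive when $\Delta\neq0$. □

To turn integrals into series, we adapt Wolff's disc-packing argument [13] to the hyperbolic plane.

**Lemma 4.2** *Let $p>0$, let $Q=(-6,6)\times(0,1)\subseteq\mathbb C$, and let $w\ge0$ be bounded and continuous on $Q$. There are $c_j\ge0$ and $z_j\in\mathbb C$ such that, with $z=x+iy$,*
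$$\iint_Q|t-z|^{2p}w(z)\,dx\,dy=\sum_jc_j|t-z_j|^{2p}\qquad(t\in\mathbb R).$$

*Proof* Let $D\subseteq Q$ be a closed disc, with hyperbolic centre $a$ in the upper half-plane. The map $m(z)=(z-a)/(z-\bar a)$ sends $D$ to a disc centred at $0$, and sends $y^{-2}dx\,dy$ to a rotation invariant measure. For real $t$ we have $|m(t)|=1$ and
$$\frac{|t-z|^2}{y}=\frac{|t-a|^2}{\operatorname{Im}a}\cdot\frac{|m(t)-m(z)|^2}{1-|m(z)|^2}.$$
With $d\nu=y^{-p-2}dx\,dy$, rotation invariance gives
$$\int_D|t-z|^{2p}\,d\nu=\lambda_D|t-a|^{2p},$$
where $\lambda_D>0$ does not depend on $t$. By monotone convergence, it suffices to write $wy^{p+2}$ almost everywhere as a series of nonnegative multiples of indicators of such discs.

Let $W\ge0$ be $\nu$-integrable and continuous on an open set $Q'$ of full measure in $Q$. The closed discs in $Q'\cap\{W>0\}$ on which $\min W\ge\frac12\max W$ form a Vitali cover of that set. So finitely many disjoint ones carry at least half of $\int W\,d\nu$. Subtracting $(\min_DW)\mathbf 1_D$ for each of them leaves a function of the same kind, with at most three quarters of the integral. Iteration, starting from $W=wy^{p+2}$, gives the required series. □

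**Theorem 4.2** *Let $1<p<\infty$.*

1° *If $p$ is an even integer, the unit sphere of $\ell_p$ contains no polynomial arc.*

2° *If $r-\frac12\le p<r$ for an even integer $r$, the least degree of a polynomial arc on this sphere is three.*

3° *In all other cases the least degree is two.*

*Proof* Assertion 1° follows from Theorem 4.1, since $\ell_p$ embeds isometrically in $L_p(\mathbb R)$. Strict convexity excludes degree one for every $p$. Four steps remain.

*Absence of quadratic arcs in case* 2°. Let $P=(q_j)$ have degree at most two, put $g_j=|q_j|^p$, and suppose that $\sum g_j=1$ on a bounded open interval $U$. The series converges uniformly on $U$, so it can be differentiated termwise in the sense of distributions.

Since $p>r-1$, the distribution $g_j^{(r)}$ is the locally integrable pointwise derivative. By Lemma 4.1, $g_j^{(r)}\ge-C_j$ on $U$, where $C_j\ge0$ and $\sum C_j<\infty$ because the coefficients of $P$ lie in $\ell_p$. The nonnegative functions $g_j^{(r)}+C_j$ have constant sum, so each is bounded. By the same lemma, no $q_j$ has a simple zero in $U$.

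It follows that every $g_j^{(2r)}$ is a nonnegative distribution on $U$. If $q_j$ has no zero in $U$, this is Lemma 4.1. Otherwise $g_j=c|t-t_0|^{2p}$ with $c\ge0$, and it follows from $2p\ge2r-1$. These distributions sum to zero, so they all vanish.

By Lemma 4.1, each $q_j$ is therefore constant or of the form $c(t-t_0)^2$. Thus each $g_j$ is constant or strictly convex. As their sum is constant on $U$, the map $P$ is constant.

*Sign changes.* Let $p$ be a noninteger. Let $\mathcal G_d$ consist of the functions $q^p$, where $\deg q\le d$ and $q(0)>0$, each considered on the component of $\{q>0\}$ containing $0$.

The functions $(1\pm t)^p$ give both signs at odd orders, and $(1\pm t^2)^p$ do so at orders $2m$ with $m$ odd. Suppose that $\mathcal G_2$ does not change sign at order $2m$, with $m$ even. By translation, the derivatives of order $2m$ of $(1\pm t^2)^p$ then have a common weak sign wherever the base is positive. Lemma 2.3 and $\binom pm\ne0$ show that
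$$x(1+x^2)^{p-m}\ \text{ on }(0,\infty)\qquad\text{and}\qquad x(1-x^2)^{p-m}\ \text{ on }(0,1)$$
are nondecreasing. The first forces $p\ge m-\frac12$, and the second forces $p\le m$. Hence $\mathcal G_2$ changes sign at every order in case 3°, and at every order other than $2r$ in case 2°.

In case 2°, the function $(1+t^2)^p$ gives a positive sign at order $2r$. For the negative sign, consider $g(t)=(t^2(1-t))^p$ on $(0,1)$. Since $2p\ge2r-1$, we have $g^{(i)}(0+)\ge0$ for $i\le2r-1$. If $g^{(2r)}$ were nonnegative throughout, $g$ would be nondecreasing, contrary to $g(\frac12)>g(1-)=0$. So a translate of $g$ gives a negative sign, and $\mathcal G_3$ changes sign at every order.

*Existence for noninteger $p$.* Put $d=3$ in case 2° and $d=2$ in case 3°. Take $\varepsilon_n=n^{-2p-3}$ and
$$H(u)=\int_0^1(u^2+y^2)^p\,dy,\qquad h=\chi H .$$
The function $H$ is even, of class $C^1$, and real-analytic away from $0$. Integrating $\partial_y\big(y(u^2+y^2)^p\big)$ gives
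$$(2p+1)H(u)-uH'(u)=(1+u^2)^p.$$
Hence $\psi=(2p+1)h-uh'$ is smooth and compactly supported, and $(\zeta^{2p+2}\hat h)'=\zeta^{2p+1}\hat\psi$ for $\zeta>0$. So there is a constant $c_0$ with $\zeta^{2p+2}\hat h(\zeta)=c_0+O(\zeta^{-N})$ as $\zeta\to\infty$, for every $N$.

If $c_0=0$, then $H$ is smooth. A smooth even function is a smooth function of $u^2$ by [12], so all derivatives of $H(\sqrt v)$ would be bounded near $v=0$. But the $N$-th derivative is
$$N!\binom pN\int_0^1(v+y^2)^{p-N}dy,$$
which is unbounded when $N>p+1$. Thus $c_0\ne0$, and (3.1) holds for large $n$ with $H_n=H$ and $\zeta_n=n$.

Apply Lemma 3.1 to $\mathcal G_d$ and a nonzero $f$ of class $\mathcal E$ supported in $[0,1]$. The series in (3.2) is an integral of the type in Lemma 4.2, with $w(x+iy)=\sum_nw_n(-x)$. Each $|t-z_j|^2$ is a real quadratic polynomial in $t$. Absorbing the weights into the polynomials, we obtain
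$$f(t)-c=\sum_j|q_j(t)|^p\quad(t\in I),\qquad\deg q_j\le d.$$
Convergence at $d+1$ points shows that the coefficient sequences belong to $\ell_p$. The norm of $P=(q_j)$ is constant on $[-1,0]$ but not on $I$. A multiple of $P$ is the required arc.

*Existence for odd integers $p$.* Define $\mathcal G_2$ as above and fix any admissible sequence. Now $\mathcal C(\mathcal G_2)$ lies in the space of polynomials of degree at most $2p$.

The family $\mathcal G_2$ changes sign at all orders up to $2p$. For odd orders use $(1\pm t+t^2)^p$. For orders $2m$ the earlier argument applies, since $\binom pm\ne0$ for $m\le p$, and $m<p$ when $m$ is even.

By Lemma 2.2, the convex cone $\mathcal C(\mathcal G_2)$ is dense in this finite-dimensional space, hence equal to it. Adding representations of $t$ and $-t$, we obtain finitely many polynomials $q_j$ of degree at most two, not all constant, with $\sum|q_j|^p$ constant on $J$. Normalization completes the proof. □

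**Remark 4.1** For the exponents in Theorem 4.2 (2°), the sphere of $L_p(\mathbb R)$ contains a parabolic arc, while that of $\ell_p$ does not. In particular, Lebesgue measure in Theorem 3.1 cannot be replaced by a purely atomic measure.

We end with the least squares problem, where the polynomial analogue of [1, Corollary 4.2] singles out inner product spaces.

**Corollary 4.1** *For a normed space $Y$, the following are equivalent:*

1° *The norm of $Y$ comes from an inner product.*

2° *Let $X$ be any topological linear space, let $P:X\to L_2(Y)$ be polynomial along every line, and let $b\in L_2(Y)$. If*
$$G(x)=\int_0^1\|P(x)(s)-b(s)\|^2\,ds$$
*is constant on a nonempty open set, then $P$ is constant.*

3° *The same holds for $X=\mathbb R$ and all $P$ of degree at most two.*

*Proof* If $\|y+uv\|^2$ is a polynomial in $u$, it has the form $\|y\|^2+\alpha u+\|v\|^2u^2$. Evaluation at $u=\pm1$ gives the parallelogram law, which characterizes inner product norms [8]. So 1° is equivalent to condition 1° of Theorem 4.1 with $p=2$, and that theorem gives 1° ⇔ 3°.

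Under 1°, suppose that $G$ is constant near $x^0$. Neighborhoods of the origin are absorbing, so $G$ is constant on an interval of every line through $x^0$. By Theorem 4.1, $P$ is constant on each such line, hence on $X$. This proves 2°, which plainly implies 3°. □
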